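# Population cascades set sharp limits on the time constant of excitatory linear networks and on its prediction from local samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chain motifs determine the input–output response of a linear network. They can lengthen its time constant, and they can be measured by sampling a few nodes at a time. How large can their effect be, and how much sampling is needed to predict it? We study these questions for excitatory networks with bounded weights and uniform input and readout. At a given spectral radius, the number of chains of every length is at most that of a feedforward cascade of fully connected populations. This gives a sharp bound on the zero-frequency gain, and hence on the cutoff time constant. At fixed coupling strength $\gamma\ge1$, the largest gain grows as $\delta^{-\lfloor\gamma\rfloor}$ when the stability margin $\delta$ tends to zero, whereas symmetric networks reach only $\delta^{-1}$. The same exponent governs measurement. For fixed $\gamma\ge 3$ and small $\delta$ and $\epsilon$, predicting the gain to relative error $\epsilon$ takes $\Theta(\epsilon^{-2}\delta^{-\lfloor\gamma\rfloor})$ uniformly sampled nodes in the worst case. The lower bound holds for every estimator, including those that use all motifs in the sample. At a fixed margin and a fixed $\epsilon\le1/3$, the required number of nodes grows exponentially with $\gamma$.

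## I. Introduction

The connectivity of a large network can seldom be measured in full. In cortical circuits, for example, it is probed in small groups of cells and summarized by the frequencies of motifs [3,4]. Hu et al. [1], building on the motif cumulants of Ref. [2], showed that the chain motifs of a linear network determine its transfer function. They found that motifs can extend the network time constant by orders of magnitude, and that each motif statistic can be estimated from local samples. They left open the convergence of these estimates and the search for better ones.

Here we ask how far both conclusions can be taken in excitatory networks with bounded weights. There are three main findings: (i) at a given spectral radius, one architecture maximizes all chain motifs at once (Theorem 1); (ii) this architecture gives the largest time constant compatible with a given stability margin (Theorem 2); and (iii) near instability, and at coupling strength at least 3, the worst-case number of nodes that must be sampled has the same order as the largest gain (Theorem 3).

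The results connect several lines of work. Feedforward structure is a known source of memory and amplification [5,6], and remains a subject of constructions and bounds [7,8]. Carleman's inequality [9] bounds the gain of any network with bounded weights, but it ignores signs and gives an exponent of order $\gamma^2$ where we obtain $\lfloor\gamma\rfloor$. Brualdi and Solheid [10] studied the least spectral radius of a binary matrix with a given number of ones. This is essentially the case of Theorem 1 for chains of length one. Staircase matrices have long been used in such problems [10,11], and their total nonnegativity is known [12,13]. The new step here is a rearrangement that keeps the spectral radius bounded and dominates chains of all lengths. On the sampling side, $\tilde O(\epsilon^{-2})$ nodes give the eigenvalues of a *symmetric* matrix with bounded entries to within $\epsilon N$ [14,15]. We know of no earlier sampling law for directed networks whose exponent grows with the coupling.

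We use the model of Ref. [1]. There are $N$ nodes with a common filter $h(t)\ge0$, whose integral $h_0$ is positive and finite. The connectivity is $W=wA$, with $w>0$ and $A\in[0,1]^{N\times N}$. The entry $A_{ij}$ describes the connection from $j$ to $i$, and self-connections are allowed. With uniform input and readout $e=\mathbf 1/\sqrt N$, the transfer function is

$$G(s)=h(s)\,e^{\mathsf T}(I-h(s)W)^{-1}e .$$

Define the *coupling strength* $\gamma=Nwh_0$, and put $z=\gamma/N$. The network is stable when $z\rho(A)<1$, where $\rho$ is the spectral radius. It has *margin at least* $\delta\in(0,1)$ when

$$z\rho(A)\le 1-\delta .$$

Several examples in Ref. [1] run at 90% of the critical coupling, so that $\delta=0.1$. A large Erdős–Rényi network with connection probability $p$ has margin $\delta$ at $\gamma=(1-\delta)/p$.

The chain motif moments are $\mu_n=\mathbf 1^{\mathsf T}A^n\mathbf 1/N^{n+1}$. They determine the zero-frequency *gain*

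$$T=\frac{G(0)}{h_0}=\sum_{n\ge0}\gamma^n\mu_n\ \ge 1. \tag{1}$$

If $h(s)\sim s^{-g}$ for large $s$, the cutoff time constants of Ref. [1] satisfy $T=(\tau_G/\tau_h)^g$. For the exponential filter, $T$ is therefore the factor by which the network extends the time constant of one node. We often work with $F=1+\gamma T$.

## II. Chain motifs are maximized by a cascade of populations

A *cascade* is a binary network whose nodes form an ordered list of populations. Each node receives a connection from every node of its own population and of all earlier populations. The nonzero eigenvalues of its matrix are the population sizes.

Let $J$ be the all-ones matrix. For any $N\times N$ matrix $M$, the matrix determinant lemma gives

$$1+\zeta\,\mathbf 1^{\mathsf T}(I-\zeta M)^{-1}\mathbf 1=\frac{\det(I-\zeta(M-J))}{\det(I-\zeta M)} . \tag{2}$$

This identity is closely related to the reciprocity between walks in a digraph and in its complement [16].

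Define the complete symmetric polynomials by $\sum_n H_n(\lambda)\zeta^n=\prod_i(1-\zeta\lambda_i)^{-1}$. If $M_{ij}=1$ for all $j\le i$, then $M-J$ is strictly upper triangular and the numerator in Eq. (2) equals 1. In that case

$$\mathbf 1^{\mathsf T}M^n\mathbf 1=H_{n+1}(\lambda),\qquad \lambda=\text{the eigenvalues of }M. \tag{3}$$

In particular, Eq. (3) applies to cascades. For $r>0$ let

$$\Lambda(r)=(\underbrace{r,\dots,r}_{k},\,1-kr),\qquad k=\lfloor 1/r\rfloor .$$

When padded with zeros, this sequence depends continuously on $r$.

**Theorem 1.** *Let $A\in[0,1]^{N\times N}$ satisfy $\rho(A)\le rN$, where $0<r\le1$. Then for every $n\ge0$,*

$$\mu_n\le H_{n+1}(\Lambda(r)). \tag{4}$$

*If $rN$ is an integer, the cascade with population sizes $N\Lambda(r)$ gives equality for all $n$.*

When $1/r$ is an integer, the bound reads

$$\mu_n\le\frac{(1+r)(1+2r)\cdots(1+nr)}{(n+1)!}.$$

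It interpolates between the bound $1/(n+1)!$ for acyclic networks and the value 1 for the complete network. For comparison, symmetric networks satisfy $\mu_n\le r^n$.

The proof rewires each node so that it receives as many inputs as a Perron-type inequality allows. The rewired network turns out to have a real spectrum.

*Proof.* The equality statement follows from Eq. (3). We prove the inequality in four steps.

*Step 1: rewiring.* Put $R=rN+1$ and $f=(RI-A)^{-1}\mathbf 1$. Then $f>0$ and $Af\le Rf$. Relabel the nodes so that $f_1\le\dots\le f_N$. Let $\sigma_j=f_1+\dots+f_j$, with $\sigma_0=0$, and let $I_j=(\sigma_{j-1},\sigma_j]$. For a vector $b\ge0$ define the staircase matrix

$$S(b)_{ij}=\frac1{f_j}\int_{I_j}\mathbb 1[y\le b_i]\,dy .$$

Set $S=S(Rf)$. Since $Sf\le Rf$, we have $\rho(S)\le R$.

*Step 2: rewiring increases all chain counts.* Let $\mathcal C$ be the set of vectors $x\ge0$ for which $x_j/f_j$ is nonincreasing in $j$. It contains $\mathbf 1$. For $x\in\mathcal C$, let $\varphi$ equal $x_j/f_j$ on $I_j$ and zero beyond $\sigma_N$. Then $\varphi$ is nonnegative and nonincreasing, and

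$$(Sx)_i=\int_0^{Rf_i}\varphi(y)\,dy .$$

Thus $(Sx)_i/f_i$ is $R$ times the average of $\varphi$ over $[0,Rf_i]$. This average is nonincreasing in $i$, so $Sx\in\mathcal C$.

Next, $(Ax)_i=\int\psi_i\varphi$, where $\psi_i$ equals $A_{ij}$ on $I_j$ and zero beyond $\sigma_N$. We have $0\le\psi_i\le1$ and $\int\psi_i=(Af)_i\le Rf_i$. Under these constraints, $\int\psi_i\varphi$ is largest when $\psi_i$ is the indicator of $[0,Rf_i]$. Hence $Ax\le Sx$ for all $x\in\mathcal C$. By induction,

$$A^{n+1}\mathbf 1\le AS^n\mathbf 1\le S^{n+1}\mathbf 1 .$$

*Step 3: filling the lower triangle.* Let $S'$ and $S''$ be the staircase matrices with thresholds

$$b'_i=\max(Rf_i,\sigma_{i-1}),\qquad b''_i=\max(Rf_i,\sigma_i).$$

Then $S\le S'\le S''\le S'+I$, and $S''_{ij}=1$ for $j\le i$.

Row $i$ of $S'$ differs from row $i$ of $S$ only if $Rf_i<\sigma_{i-1}$. In that case the first $i$ rows of $S'$ vanish in columns $i,\dots,N$, so no closed walk of $S'$ visits $i$. All powers of $S'$ and $S$ therefore have equal traces, and the two matrices have the same spectrum. It follows that $\rho(S'')\le R+1$.

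*Step 4: the spectrum is real.* By multilinearity, an $l\times l$ minor of $S''$ is an average of determinants of matrices with entries $\mathbb 1[y_j\le b''_i]$, where $y_1<\dots<y_l$. Each row of such a matrix is an initial run of ones, and the lengths of the runs are nondecreasing. Its determinant is 1 if the lengths are $1,\dots,l$, and is 0 otherwise.

So all minors of $S''$ are nonnegative. By the theorem of Gantmacher and Krein, a square matrix with this property has only real, nonnegative eigenvalues [17]. The eigenvalues $\lambda_i$ of $S''$ therefore lie in $[0,rN+2]$, and they sum to $\operatorname{tr}S''=N$. Step 2 and Eq. (3) give

$$\mu_n\le H_{n+1}(\lambda/N).$$

The vector $\lambda/N$ lies in the polytope $\{x\in[0,r+2/N]^N:\sum_i x_i=1\}$, whose vertices are the permutations of $\Lambda(r+2/N)$ padded with zeros. Every power sum is convex and symmetric, so it is maximized at these vertices. Since $H_{n+1}$ is a polynomial in the power sums with nonnegative coefficients,

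$$\mu_n\le H_{n+1}(\Lambda(r+2/N)).$$

Finally, replace each entry of $A$ by a constant $L\times L$ block. This multiplies both $N$ and $\rho(A)$ by $L$ and leaves $\mu_n$ unchanged. Letting $L\to\infty$ gives Eq. (4). ∎

## III. The largest time constant at a given stability margin

Because one network is extremal at every chain length, the comparison extends to the whole response.

**Theorem 2.** *Consider a network with coupling $\gamma\ge1$ and margin at least $\delta$, and put $k=\lfloor\gamma/(1-\delta)\rfloor$. Then*

$$1+\gamma T\le\frac{\delta^{-k}}{1-\gamma+k(1-\delta)} . \tag{5}$$

*If $(1-\delta)N/\gamma$ is an integer, equality holds for the cascade with $k$ populations of that size and one population containing the remaining nodes. The impulse response of this cascade is then at least that of every other such network, at every time.*

*Proof.* Apply Theorem 1 with $r=(1-\delta)/\gamma$. Multiplying Eq. (4) by $\gamma^{n+1}$ and summing gives

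$$1+\gamma T\le(1-\gamma r)^{-k}\bigl(1-\gamma(1-kr)\bigr)^{-1},$$

which is Eq. (5). The impulse response is $\sum_n(Nw)^n\mu_nh^{*(n+1)}(t)$, where $*$ denotes convolution. Its terms are nonnegative, and the cascade maximizes each of them. ∎

For other values of $N$, rounding the population sizes down attains the bound as $N\to\infty$. If $\gamma$ is fixed and $\delta$ is small, then $k=\lfloor\gamma\rfloor$, and the largest gain has order $\delta^{-\lfloor\gamma\rfloor}$. Symmetric networks, and networks with uniform in- or out-degree, have $T\le1/\delta$.

For example, take $\gamma=9$ and $\delta=0.1$. The Erdős–Rényi network with these parameters has $p=0.1$ and $T\approx10$. The maximum is $T=(10^{10}-1)/9$. The cutoff time constant measures the area under the impulse response. The cascade enlarges this area by transient amplification, while its slowest pole remains fixed by the margin.

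The extremal networks also limit the range of the motif cumulant series. For a cascade of $k\ge2$ equal populations, the cumulants $\kappa_n$ of $A$ satisfy

$$1-\sum_{n\ge1}\kappa_nx^n=\Bigl(\sum_{n\ge0}\mu_nx^n\Bigr)^{-1}=\frac{x}{(1-x/k)^{-k}-1},$$

where $x=Nwh(s)$. The nearest poles have modulus $2k\sin(\pi/k)<2\pi$. At zero frequency the series therefore diverges once $\gamma>2\pi$, although the network is stable for all $\gamma<k$. This leaves open whether another use of the sampled connectivity could predict the gain cheaply, which we examine next.

## IV. Predicting the time constant from local samples

An observer who knows $N$, $\gamma$ and $\delta$ selects $m$ distinct nodes uniformly at random and records *all* weights among them. Let $m^*(\gamma,\delta,\epsilon)$ be the least $m$ with the following property. For every $N\ge m$ there is a possibly randomized estimator $\hat T$ such that

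$$\Pr\bigl(|\hat T/T-1|\le\epsilon\bigr)\ge2/3$$

for every network with coupling $\gamma$ and margin at least $\delta$.

A lower bound on $m^*$ applies in particular to the sampling scheme of Ref. [1], with $m$ the total number of nodes examined. It does not depend on which motifs are counted or on how the counts are combined.

**Theorem 3.** *Fix $\gamma\ge3$ and let $q=\lfloor\gamma\rfloor$. There are positive constants $c,C,\delta_0,\epsilon_0$, depending only on $\gamma$, such that for $\delta\le\delta_0$ and $\epsilon\le\epsilon_0$,*

$$c\,\epsilon^{-2}\delta^{-q}\ \le\ m^*(\gamma,\delta,\epsilon)\ \le\ C\,\epsilon^{-2}\delta^{-q}. \tag{6}$$

*For any $p>q/\gamma^2$, the lower bound persists when the network is known to be binary with connection probability at most $p$. The constants then also depend on $p$.*

Thus at $\gamma=10.5$ the cost grows as $\delta^{-10}$, even for binary networks with connection probability at most $0.1$. In contrast, each fixed motif moment can be estimated to additive error $\epsilon$ from $O(\epsilon^{-2})$ nodes.

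Below, $c$ and $C$ denote constants that may change from line to line, and $\delta$ is taken small whenever we are proving Theorem 3.

### A. Rare hubs give the lower bound

A cascade amplifies its input by a factor of order $\delta^{-q}$. A group of hubs that feeds the output back to the input therefore matters even when it contains only a fraction $\delta^q$ of the nodes.

*Proof of the lower bound in Theorem 3.* Fix an integer $L$ with $q/\gamma^2+1/L<p$, or take $L=1$ if there is no density restriction. Put $a=1-3\delta$. The network has three kinds of nodes:

- $q$ ordered populations, each containing a fraction $a/\gamma$ of the nodes;
- hubs, forming a fraction $\eta$;
- idle nodes with no connections, forming the remaining fraction $\iota=1-qa/\gamma-\eta\ge3\delta-\eta$.

Divide each population, and the hubs, equally among $L$ colors. Each population is fully connected internally. A node of an earlier population projects to a node of a later one when their colors agree. A hub is connected in both directions to every non-idle node of its color. The connection probability is at most $q/\gamma^2+1/L$.

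We round class sizes down, make the leftover nodes idle, and let $N\to\infty$ with all other parameters fixed. The strict inequalities below then hold for all large $N$.

Cut a walk into segments, each of which is a single hub or a maximal run within one population. Each junction between segments reduces the number of choices by a factor $L$. Between visits to hubs, populations are visited in increasing order. The gain $T(u)$ at coupling $u\gamma$ therefore satisfies

$$1+\frac{u\gamma T(u)}{L}=\frac{\Phi(u)}{1-u\gamma\eta\,\Phi(u)/L}+\frac{u\gamma\iota}{L},\qquad \Phi(u)=\Bigl(1+\frac{ua}{L(1-ua)}\Bigr)^q. \tag{7}$$

The underlying series converges when $ua<1$ and $u\gamma\eta\Phi(u)/L<1$.

Write $\Phi=\Phi(1)$, which has order $\delta^{-q}$. Parametrize the hub fraction by

$$t=\gamma\eta\Phi/L\in[t_0,2t_0],\qquad t_0=2^{-q-2}.$$

Then $\eta$ has order $\delta^q$, and $\iota\ge\eta$ for small $\delta$.

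At $u=1/(1-\delta)\le2$ we have $ua/(1-ua)=a/(2\delta)$, compared with $a/(3\delta)$ at $u=1$. Hence

$$u\gamma\eta\,\Phi(u)/L\le4t_0(3/2)^q<1.$$

The series converges at this value of $u$, so all these networks have margin at least $\delta$.

At $u=1$, Eq. (7) reads $\gamma T/L=\Phi/(1-t)-1+\gamma\iota/L$. For small $\delta$, this is at most $3\Phi$, and its derivative in $t$ is $\Phi/(1-t)^2-1/\Phi\ge\Phi/2$. Thus $d\log T/dt\ge1/6$.

Let $\epsilon\le t_0/18$, and compare $t=t_0$ with $t=t_0+18\epsilon$. The two gains differ by a factor of at least $e^{3\epsilon}>(1+\epsilon)/(1-\epsilon)$. A successful estimator must therefore distinguish the two networks, and the laws of its data must have total variation distance at least $1/3$.

In both networks, the data are the same function of the types and colors of the sampled nodes. These become independent as $N\to\infty$. The two laws for a single node differ by moving a mass $\Delta\le C\epsilon\eta$ from idle nodes to hubs. Their Kullback–Leibler divergence is at most their $\chi^2$ divergence,

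$$\Delta^2(1/\eta+1/\iota)\le C\epsilon^2\delta^q .$$

Pinsker's inequality now gives $m\cdot C\epsilon^2\delta^q\ge2/9$. ∎

### B. A ratio of determinants attains the bound

Let $M_1=A$ and $M_2=A-J$. For a vector $\xi$ of node weights, define

$$D_\alpha(\xi)=\det\bigl(I-zM_\alpha\operatorname{diag}\xi\bigr),\qquad F(\xi)=D_2(\xi)/D_1(\xi).$$

We omit the argument when $\xi=\mathbf 1$. By Eq. (2), this agrees with $F=1+\gamma T$.

Suppose each node is retained independently with probability $\theta=m/(10N)$. Set $\xi_i=1/\theta$ for retained nodes and $\xi_i=0$ otherwise. Both determinants can be computed from the retained subnetwork, and our estimator is

$$\hat T=(F(\xi)-1)/\gamma , \tag{8}$$

with an arbitrary value if $D_1(\xi)=0$.

The observer can simulate this experiment by drawing a binomial number $\mathrm{Bin}(N,\theta)$ and keeping that many of the $m$ sampled nodes at random. By Markov's inequality, the number exceeds $m$ with probability at most $1/10$.

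We compute second moments by an orthogonal expansion of the determinants, a device also used for random matrices in Ref. [18]. Define

$$K_\alpha=(I-zM_\alpha)^{-1}-I,\qquad \Sigma_{\alpha,j}=\sum_{|U|=j}\bigl(\det K_\alpha[U]\bigr)^2,$$

where $K[U]$ is the principal submatrix on the node set $U$.

**Lemma 4.** *Let the network be stable, with $\gamma\ge1$, and let $0<\epsilon\le1$. Suppose that $\Sigma_{\alpha,j}\le(b/N)^j$ for $\alpha=1,2$ and all $j\ge1$. If $N\ge m\ge C_0b/\epsilon^2$, where $C_0$ is an absolute constant, then Eq. (8) has relative error at most $\epsilon$ with probability at least $2/3$.*

*Proof.* Factoring out $I-zM_\alpha$ gives

$$\frac{D_\alpha(\xi)}{D_\alpha}=\det\bigl(I-K_\alpha\operatorname{diag}(\xi-\mathbf 1)\bigr)=\sum_U(-1)^{|U|}\det K_\alpha[U]\prod_{i\in U}(\xi_i-1). \tag{9}$$

The variables $\xi_i-1$ are independent and centered, with variance at most $10N/m$. So Eq. (9) has mean 1 and variance at most $\sum_{j\ge1}(10b/m)^j$.

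For large $C_0$, Chebyshev's inequality puts both ratios within $\epsilon/8$ of 1 with probability at least $9/10$. On this event $|F(\xi)/F-1|\le2\epsilon/7$. Since $F\ge2$, it follows that $|\hat T/T-1|\le4\epsilon/7$. Allowing for failure of the simulation, the success probability is at least $4/5$. ∎

A first value of $b$ is easy to find. Put $x=(I-zA)^{-1}\mathbf 1$ and $y^{\mathsf T}=\mathbf 1^{\mathsf T}(I-zA)^{-1}$. The Sherman–Morrison formula gives

$$K_2=K_1-Q,\qquad Q=z\,xy^{\mathsf T}/F .$$

We have $x_i=1+z(Ax)_i\le F$, and likewise $y_j\le F$. Also $K_1=zA(I-zA)^{-1}$, so $(K_1)_{ij}\le zy_j$. Therefore

$$0\le (K_1)_{ij}\le zF,\qquad 0\le Q_{ij}\le zF . \tag{10}$$

Hadamard's inequality then yields $\Sigma_{\alpha,j}\le(N^j/j!)\,j^j(zF)^{2j}\le(e\gamma^2F^2/N)^j$. For every stable network with $\gamma\ge1$,

$$m=O(\gamma^2F^2\epsilon^{-2})\quad\text{nodes suffice.} \tag{11}$$

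At fixed $\gamma$, symmetric networks and networks with uniform degrees thus need only $O(\epsilon^{-2}\delta^{-2})$ nodes.

For general networks, Eq. (11) gives the exponent $2q$. The next lemma halves it. Its proof, in Appendix C, uses Theorem 1 to show that few nodes can have a large influence on the gain.

**Lemma 5.** *Fix $\gamma\ge3$. For sufficiently small $\delta$, every network with margin at least $\delta$ and $N\ge\delta^{-q}$ satisfies $\Sigma_{\alpha,j}\le(C\delta^{-q}/N)^j$ for $\alpha=1,2$ and all $j\ge1$. The constant $C$ and the threshold for $\delta$ depend only on $\gamma$.*

Lemmas 4 and 5 give the upper bound in Theorem 3.

### C. Exponential cost at a fixed margin

Sampling can also be expensive away from the limit $\delta\to0$.

**Theorem 6.** *Let $\gamma\ge1$ and $\ell=\lfloor(\gamma-1)/(2(1-\delta))\rfloor$. If $\delta^{-\ell}\ge3$ and $\epsilon\le1/3$, then*

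$$m^*(\gamma,\delta,\epsilon)\ge\gamma\,\delta^{-\ell}/9 .$$

*For fixed $\delta\in(0,1)$ and fixed $\epsilon\le1/3$, we have $\log m^*=\Theta(\gamma)$ as $\gamma\to\infty$.*

At $\gamma=10$ and $\delta=0.1$, more than $10^5$ nodes are therefore needed in the worst case to predict the gain to within one third.

*Proof.* Take two disjoint cascades, each with $\ell$ populations of relative size $(1-\delta)/\gamma$. The remaining fraction $\iota$ of the nodes is idle, and $1\le\gamma\iota<3$. As before, we round down and let $N\to\infty$. With $\Psi=\delta^{-\ell}$, this network has

$$\gamma T=2(\Psi-1)+\gamma\iota<2\Psi+1.$$

Now turn idle nodes, amounting to a fraction $\eta=3/(\gamma\Psi)\le\iota$ of the network, into relays. A relay receives from every node of the first cascade and projects to every node of the second. No cycle is created, so the margin is unchanged. However, $\gamma T$ increases by

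$$\gamma\eta(\Psi^2-1)\ge2\Psi+2 .$$

The gain more than doubles, so a successful estimator must distinguish the two networks. Their samples agree unless a relay is selected. Hence $m\eta\ge1/3$, which is the stated bound.

For the upper bound on $\log m^*$, combine Eq. (11) with Eq. (5), which gives $F\le\delta^{-1-\gamma/(1-\delta)}$. ∎

## Summary

For excitatory linear networks with bounded weights and uniform input and readout, a cascade of populations sets a sharp limit on every chain motif at a given spectral radius. It therefore also sets the limit on the cutoff time constant at a given margin. A few nodes that close a loop around such a cascade can change its gain substantially while escaping a random sample.

For fixed $\gamma\ge3$ and small $\delta$ and $\epsilon$, this mechanism accounts for the full worst-case cost of prediction, $\Theta(\epsilon^{-2}\delta^{-\lfloor\gamma\rfloor})$ nodes. No choice of motifs or of resummation reduces this order, and a ratio of two sample determinants attains it.

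These are worst-case statements, and Eq. (11) shows that networks of modest gain and coupling remain inexpensive to measure. We have not determined the sampling law for $\gamma<3$ or the constant in the exponent of Theorem 6. Networks with inhibition lie outside our results, since the rewiring argument requires nonnegative weights.

## Appendix A: Bounds on the determinants

Throughout the appendices, $\gamma\ge3$ is fixed, $q=\lfloor\gamma\rfloor$, and the margin is at least $\delta$. We take $\delta\le1/2$ small enough that $\gamma/(1-\delta)\le(\gamma+q+1)/2<q+1$. Constants depend only on $\gamma$. By Eq. (5),

$$F\le C\delta^{-q}. \tag{A1}$$

We first bound closed walks, using the entropy method for counting homomorphisms (see Ref. [19]).

**Lemma 7.** *For $A\in[0,1]^{N\times N}$ and $n\ge1$, we have $\operatorname{tr}A^n\le N\rho(A)^{n-1}$.*

*Proof.* The case $n=1$ is immediate, so assume $n\ge2$ and $Z=\operatorname{tr}A^n>0$. Choose $(X_1,\dots,X_n)$ with probability $A_{X_1X_2}\cdots A_{X_nX_1}/Z$. This law is invariant under cyclic shifts. Let $\mathcal H$ denote entropy, and put $\omega=\mathbf E\log A_{X_1X_2}\le0$. Then

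$$\log Z=\mathcal H(X_1,\dots,X_n)+n\omega\le\log N+(n-1)\bigl(\mathcal H(X_2\mid X_1)+\omega\bigr).$$

For $R>\rho(A)$, choose $f>0$ with $Af\le Rf$. The matrix $\pi_{ij}=A_{ij}f_j/(Rf_i)$ has row sums at most 1. Since $X_1$ and $X_2$ have the same law, Gibbs' inequality gives

$$\mathcal H(X_2\mid X_1)\le-\mathbf E\log\pi_{X_1X_2}=\log R-\omega.$$

Let $R$ decrease to $\rho(A)$. ∎

It follows that $-\log D_1=\sum_{n\ge1}z^n\operatorname{tr}A^n/n\le\frac{\gamma}{1-\delta}\log\frac1\delta$. Since $F\ge1$,

$$D_2\ge D_1\ge\delta^{q+1}. \tag{A2}$$

For upper bounds, expand

$$D_\alpha(\xi)=\sum_V(-z)^{|V|}\det M_\alpha[V]\prod_{i\in V}\xi_i .$$

The entries of $M_\alpha$ lie in $[-1,1]$, so Hadamard's inequality bounds each minor of order $l$ by $l^{l/2}$. For complex $\xi$ with $\sum_i|\xi_i|\le2N$, this gives

$$|D_\alpha(\xi)|\le\sum_{l\ge0}\frac{(2\gamma)^l\,l^{l/2}}{l!}\le C. \tag{A3}$$

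Now let $|U|=j$, and differentiate once in each variable $\xi_i$ with $i\in U$, at $\xi=\mathbf 1$. Comparing with Eq. (9), and using $(j+l)^{j+l}\le2^{j+l}j^jl^l$, we find

$$D_\alpha\,|\det K_\alpha[U]|\le\sum_{l\ge0}\frac{N^l}{l!}z^{j+l}(j+l)^{(j+l)/2}\le C\Bigl(\frac{\gamma\sqrt{2j}}{N}\Bigr)^j. \tag{A4}$$

## Appendix B: The influence of a small set of nodes

Call a weight vector $\xi\ge0$ *stable* if $z\rho(A\operatorname{diag}\xi)<1$. On stable vectors,

$$\frac1{D_1(\xi)}=\exp\sum_{n\ge1}\frac{z^n}{n}\operatorname{tr}(A\operatorname{diag}\xi)^n,\qquad F(\xi)=1+\sum_{n\ge0}z^{n+1}\xi^{\mathsf T}(A\operatorname{diag}\xi)^n\mathbf 1 .$$

Both functions are positive and nondecreasing in each coordinate. Put $P=K_1+Q=2K_1-K_2$. This matrix dominates $|K_1|$ and $|K_2|$ entrywise.

**Lemma 8.** *Suppose that $d\in[0,1]^N$, that $\sum_id_i\le\delta N$, and that $\mathbf 1+d$ is stable. Then*

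$$\sum_id_iP_{ii}\le C,\qquad \bigl|\operatorname{tr}\bigl[(K_\alpha\operatorname{diag}d)^2\bigr]\bigr|\le C\quad(\alpha=1,2).$$

*Proof.* Let $\phi_\alpha(u)=D_\alpha(\mathbf 1+ud)$. By Eq. (A3), $|\phi_\alpha|\le C$ on the disk $|u|\le1/\delta$. Its $l$th Taylor coefficient is therefore at most $C\delta^l$ in modulus. On $|u|\le1$, the function $\phi_\alpha$ differs from its Taylor polynomial of degree $q$ by at most $C\delta^{q+1}$. By Eq. (A2), this is at most $CD_\alpha$.

On $[0,1]$, monotonicity gives $0<\phi_1\le D_1$. The Taylor polynomial of $\phi_1$ is thus bounded by $CD_1$ on that interval. All norms on polynomials of degree at most $q$ are equivalent, so its coefficients are bounded by $CD_1$. Consequently $|\phi_1|\le CD_1$ on $[-1,0]$ as well.

On $[-1,0]$ we also have $0<F(\mathbf 1+ud)\le F$. Hence $|\phi_2|\le CD_1F=CD_2$ there. The same argument bounds the coefficients of the Taylor polynomial of $\phi_2$ by $CD_2$.

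The first two derivatives of $\log\phi_\alpha$ at zero are therefore bounded by $C$. By Eq. (9), they equal $-\operatorname{tr}(K_\alpha\operatorname{diag}d)$ and $-\operatorname{tr}[(K_\alpha\operatorname{diag}d)^2]$. Since $P=2K_1-K_2$, both claims follow. ∎

The choice $d=\delta\mathbf 1$ is admissible because $(1+\delta)(1-\delta)<1$. It gives $\operatorname{tr}P\le C/\delta$ and $|\operatorname{tr}K_\alpha^2|\le C/\delta^2$. Since $Q$ has rank one,

$$\operatorname{tr}P^2=2\operatorname{tr}K_1^2+2(\operatorname{tr}Q)^2-\operatorname{tr}K_2^2 .$$

Using $0\le\operatorname{tr}Q\le\operatorname{tr}P$, we obtain

$$(\operatorname{tr}P)^2+\operatorname{tr}P^2\le C\delta^{-2}. \tag{B1}$$

**Lemma 9.** *Every set $U$ of $\eta N\ge1$ nodes satisfies*

$$\sum_{i\in U}P_{ii}\le C\bigl(1+\eta^{1/q}/\delta\bigr).$$

*Proof.* Put $\beta=\bigl(\gamma\eta/(q+1-\gamma)\bigr)^{1/q}$, and note that $\beta\ge\eta$. Let $A_s$ be $A$ with the columns in $U$ multiplied by $2^s$. We claim that

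$$z\rho(A_1)\le e^{2\beta}. \tag{B2}$$

For $\beta\ge1/2$, this follows from $A_1\le2A$. Otherwise set $z'=(1-\beta)z$ and $F'=F((1-\beta)\mathbf 1)$. Theorem 1 with $r=1/\gamma$ gives

$$F'\le\frac{\beta^{-q}}{1-(1-\beta)(\gamma-q)}\le\frac{\beta^{-q}}{q+1-\gamma}=\frac1{\gamma\eta}.$$

The entries of $x'=(I-z'A)^{-1}\mathbf 1$ lie in $[1,F']$. Hence

$$z'A_1x'\le x'-\mathbf 1+z'|U|F'\,\mathbf 1\le x' .$$

Therefore $z\rho(A_1)\le1/(1-\beta)\le e^{2\beta}$, which proves Eq. (B2).

Kingman's theorem [20] states that the spectral radius is log-convex in a parameter when each matrix entry is either identically zero or log-convex in that parameter. For $s\in[0,1]$ it gives

$$z\rho(A_s)\le(1-\delta)^{1-s}e^{2\beta s}\le e^{-\delta+s(\delta+2\beta)} .$$

The right side is less than 1 at $s=\delta/(2\delta+4\beta)$.

Let $d$ equal $2^s-1$ on $U$ and zero elsewhere. Then $\mathbf 1+d$ is stable. Since $s\log2\le2^s-1\le s$, we also have $\sum_id_i\le s\eta N\le\delta N$. Lemma 8 now gives $\sum_{i\in U}P_{ii}\le C/s\le C(1+\eta^{1/q}/\delta)$. ∎

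## Appendix C: Proof of Lemma 5

*Single nodes.* Order the nodes so that $P_{11}\ge P_{22}\ge\cdots$, and put $i_0=\delta^qN\ge1$. Equations (10) and (A1) give $P_{ii}\le2zF\le C/i_0$ for all $i$. For $i>i_0$, Lemma 9 applied to the first $i$ nodes gives

$$P_{ii}\le\frac Ci\Bigl(\frac i{i_0}\Bigr)^{1/q}.$$

Since $q\ge3$,

$$\Sigma_{\alpha,1}\le\sum_iP_{ii}^2\le\frac C{i_0}+C\,i_0^{-2/q}\sum_{i>i_0}i^{2/q-2}\le\frac C{i_0}=\frac{C\delta^{-q}}N .$$

*Pairs of nodes.* By Eq. (B1),

$$\sum_{|U|=2}|\det K_\alpha[U]|\le(\operatorname{tr}P)^2+\operatorname{tr}P^2\le C\delta^{-2}.$$

By Eqs. (A2) and (A4), each term is at most $CN^{-2}\delta^{-q-1}$. Since $q+3\le2q$,

$$\Sigma_{\alpha,2}\le CN^{-2}\delta^{-q-3}\le(C\delta^{-q}/N)^2 .$$

*Larger sets.* For $j\ge3$, Eqs. (A2) and (A4) give

$$\Sigma_{\alpha,j}\le\frac{N^j}{j!}\,C\Bigl(\frac{2j\gamma^2}{N^2}\Bigr)^j\delta^{-2q-2}\le\Bigl(\frac{C\delta^{-q}}N\Bigr)^j ,$$

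because $j^j/j!\le e^j$ and $2q+2\le jq$. ∎
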